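# ON A SHORT PROOF OF THE LIU–QIN STRONG CONVERGENCE THEOREM IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the inertial hybrid gradient algorithm of Liu and Qin converges strongly for a solvable variational inequality in a Hilbert space. The mapping is $L$-Lipschitz continuous on the space, and it is pseudo-monotone and sequentially weakly continuous on the feasible set. The step sizes lie in a compact subset of $(0,1/L)$. We also state two conditions that the original proof uses tacitly. They hold, for instance, if the two initial points coincide and the inertial parameters are bounded. Examples show that the theorem is false if either condition is simply omitted, and we characterize all runs for which its conclusion holds.

**Keywords** Strong convergence, variational inequality problem, hybrid method, inertial method, pseudo-monotone mapping.

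**MSC(2010)** 47J20, 49J40, 65K15, 90C33.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$. The variational inequality problem asks for a point $x\in C$ with

$$\langle Fx,w-x\rangle\ge 0,\quad\forall w\in C.\tag{1.1}$$

We write $S=VI(C,F)$ for the set of its solutions. On a set $D\subseteq H$, the mapping $F$ is called

(i) sequentially weakly continuous if $Fv_n\rightharpoonup Fv$ whenever $v_n,v\in D$ and $v_n\rightharpoonup v$;

(ii) $L$-Lipschitz continuous, with $L>0$, if $\|Fu-Fv\|\le L\|u-v\|$ for all $u,v\in D$;

(iii) pseudo-monotone if $\langle Fu,v-u\rangle\ge0$ implies $\langle Fv,v-u\rangle\ge0$ for all $u,v\in D$.

When $D$ has a unique point nearest to $x$, we denote it by $P_Dx$. This is the case if $D$ is nonempty, closed and convex, and then

$$\langle x-P_Dx,\,w-P_Dx\rangle\le0,\quad\forall w\in D.\tag{1.2}$$

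A classical way to approximate a solution in norm is the hybrid method of Haugazeau [5], developed by Solodov and Svaiter [10] and by Bauschke and Combettes [2]. Given a half-space $C_n\supseteq S$, it takes the step

$$\begin{cases}Q_n=\{w\in H:\langle x_n-w,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{1.3}$$

For monotone problems, Malitsky and Semenov [7] gave a version with one evaluation of $F$ and one projection onto $C$ per iteration, and inertial versions are studied in [4, 8]. Liu and Qin [6] proposed an inertial version for pseudo-monotone, Lipschitz continuous and sequentially weakly continuous mappings. Their Theorem 2.1 asserts that, when $S\ne\emptyset$, it converges strongly to $P_Sx_0$.

The main difficulty in the pseudo-monotone case is to show that weak cluster points are solutions. The usual argument, found in Vuong [11] and in [3, 6, 12], starts from a weakly convergent sequence $\{v_i\}$ of approximate solutions. It sets aside the case where $F$ vanishes at the limit, chooses $\epsilon_i\to0$, and replaces a test point $w\in C$ by

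$$w+\epsilon_i\frac{Fv_i}{\|Fv_i\|^2}.\tag{1.4}$$

It then bounds $\|Fv_i\|$ from below, passes to the limit, and invokes Minty's lemma. The points (1.4) may leave $C$, so pseudo-monotonicity is needed outside $C$. In [6, 7, 8], strong convergence is afterwards deduced from the Kadec–Klee property.

In this paper, we simplify the proof in three places.

- One fixed point $u\in C$ replaces the sequence (1.4), and pseudo-monotonicity is applied from $u$ to the iterates, the reverse of the usual direction. This gives (1.1) directly. The $\epsilon_i$, the lower bound on $\|Fv_i\|$, the case distinction and the passage through Minty's inequality all disappear.
- A one-line estimate of norms replaces the quadratic estimates of [6].
- One inequality, applied at a single weak cluster point, gives strong convergence of the whole sequence together with the existence and uniqueness of $P_Sx_0$. Neither the Kadec–Klee property nor the convexity of $S$ is used.

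The induction and the distance inequality that we use for (1.3) are standard [2, 5, 10]. Testing at a nearby point of a segment is an idea that goes back to Minty [9], and Aussel and Hadjisavvas [1] used a local form of it in existence theory. We have not seen it used as below to replace (1.4).

As printed, [6, Theorem 2.1] allows arbitrary initial points $x_0,x_1\in C$ and arbitrary positive inertial parameters. In that generality it is false, as Section 3 shows. We prove it under conditions (d) and (e) below, which the proof in [6] uses without stating them. Our other hypotheses are implied by those of [6]. Corollary 2.1 then covers every remaining run for which the conclusion is true.

Besides (1.2), we need only two textbook facts. A bounded sequence in $H$ has a weakly convergent subsequence, and a closed convex set contains the weak limits of its sequences.

## 2. The algorithm and its strong convergence

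We work under the following standing assumptions.

(a) $C$ is a nonempty closed convex subset of $H$.

(b) $F$ is $L$-Lipschitz continuous on $H$, and it is pseudo-monotone and sequentially weakly continuous on $C$.

(c) $S=VI(C,F)\neq\emptyset$.

**Algorithm 2.1** (Liu and Qin [6]).

**Initialization:** Take $x_0,x_1\in H$ and real sequences $\{\alpha_n\}$, $\{\beta_n\}$ with

$$\inf_n\beta_n>0,\qquad\theta:=L\sup_n\beta_n<1.\tag{2.1}$$

For $n=1,2,\dots$, perform the following two steps.

**Step 1:** Compute

$$\begin{aligned}y_n&=x_n+\alpha_n(x_n-x_{n-1}),\\ z_n&=P_C(x_n-\beta_nFy_n),\\ r_n&=x_n-z_n-\beta_n(Fy_n-Fz_n).\end{aligned}$$

**Step 2:** Put $x_{n+1}=P_{C_n\cap Q_n}x_0$, where

$$\begin{aligned}C_n&=\{w\in H:\langle r_n,z_n-w\rangle\ge0\},\\ Q_n&=\{w\in H:\langle x_n-w,x_0-x_n\rangle\ge0\}.\end{aligned}$$

**Remark 2.1.** This setting contains that of [6]. There, $0<\beta_n<\min\{1,1/(2L^2)\}$ and $\liminf\beta_n>0$. Hence $(\beta_nL)^2=\beta_n\cdot\beta_nL^2<1/2$, and (2.1) holds. Sequential weak continuity on bounded sets implies ours, since weakly convergent sequences are bounded. As in [6], the Lipschitz inequality is applied at $y_n$, which need not lie in $C$. The algorithm in [6] also stops if $x_{n-1}=x_n=z_n$ or $Fy_n=0$. We omit this test because the theorem concerns infinite runs.

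**Theorem 2.1.** *Assume (a)–(c) and (2.1). Suppose also that*

(d) *$S\subseteq Q_1$, which is automatic if $x_1=x_0$;*

(e) *$\{\alpha_n\}$ is bounded or, more generally, $\alpha_n(x_n-x_{n-1})\to0$.*

*Then Algorithm 2.1 is well defined, $S$ has a unique point $P_Sx_0$ nearest to $x_0$, and $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converge strongly to this point.*

**Proof.** Put $d_n=\|x_n-x_0\|$. Applying (1.2) to $z_n$ gives

$$\langle r_n,w-z_n\rangle\le\beta_n\langle Fz_n,w-z_n\rangle,\quad\forall w\in C,\tag{2.2}$$

and expanding $\|(w-x_n)+(x_n-x_0)\|^2$ gives

$$\|w-x_n\|^2\le\|w-x_0\|^2-d_n^2,\quad\forall w\in Q_n.\tag{2.3}$$

*Part 1: boundedness.* For $w\in S$, the right side of (2.2) is nonpositive by pseudo-monotonicity, so $S\subseteq C_n$. By (1.2), $C_n\cap Q_n\subseteq Q_{n+1}$. Induction from (d) therefore shows that $S\subseteq C_n\cap Q_n$, and hence that $x_{n+1}$ is defined, for every $n$. By (2.3) with $w\in S$, the sequence $\{d_n\}$ is bounded.

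*Part 2: $r_n\to0$.* By (2.3), $\|x_{n+1}-x_n\|^2\le d_{n+1}^2-d_n^2$. Thus $\{d_n\}$ is nondecreasing with a finite limit $d$, and $x_{n+1}-x_n\to0$. By (e), also $y_n-x_n\to0$. Since $x_{n+1}\in C_n$ means $\langle r_n,z_n-x_{n+1}\rangle\ge0$, we have

$$\|z_n-x_{n+1}\|\le\|z_n-x_{n+1}+r_n\|\le\|x_n-x_{n+1}\|+\theta\|y_n-z_n\|\le\theta\|z_n-x_{n+1}\|+o(1).$$

As $\theta<1$, it follows that $z_n-x_{n+1}\to0$. Hence $z_n-x_n\to0$, $z_n-y_n\to0$ and $r_n\to0$.

*Part 3: weak cluster points are solutions.* Let $x_{n_i}\rightharpoonup\hat x$. Then $z_{n_i}\rightharpoonup\hat x$, so $\hat x\in C$. Suppose that $\langle F\hat x,w-\hat x\rangle<0$ for some $w\in C$. By continuity, we can fix $t\in(0,1)$ such that $u=\hat x+t(w-\hat x)\in C$ satisfies $\langle Fu,w-\hat x\rangle<0$. Then

$$\langle Fu,z_{n_i}-u\rangle\to-t\langle Fu,w-\hat x\rangle>0.$$

For large $i$, pseudo-monotonicity gives $\langle Fz_{n_i},z_{n_i}-u\rangle\ge0$, and so by (2.2)

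$$\beta_{n_i}^{-1}\langle r_{n_i},w-z_{n_i}\rangle\le\langle Fz_{n_i},w-z_{n_i}\rangle\le\langle Fz_{n_i},w-u\rangle.$$

The left side tends to $0$, because $r_n\to0$, $\{z_n\}$ is bounded and $\inf\beta_n>0$. By weak continuity, the right side tends to $(1-t)\langle F\hat x,w-\hat x\rangle<0$. This contradiction shows that $\hat x\in S$.

*Part 4: strong convergence.* Fix one weak cluster point $\hat x$ of the bounded sequence $\{x_n\}$. Then $\hat x\in S$, and $\|\hat x-x_0\|\le d$ because closed balls contain weak limits. Since $S\subseteq Q_n$, (2.3) yields

$$\limsup_{n\to\infty}\|w-x_n\|^2\le\|w-x_0\|^2-\|\hat x-x_0\|^2,\quad\forall w\in S.$$

Taking $w=\hat x$ gives $x_n\to\hat x$. The left side therefore equals $\|w-\hat x\|^2$, so $\hat x$ is the unique point of $S$ nearest to $x_0$. By Part 2, $y_n\to\hat x$ and $z_n\to\hat x$ as well. □

**Remark 2.2.** Both (d) and (e) are used in [6]. The induction there applies $x_{n+1}=P_{C_n\cap Q_n}x_0$ at $n=0$ with $C_0=Q_0=H$, which amounts to $x_1=x_0$. Formulas (2.10) and (2.12) there use $\alpha_n\|x_n-x_{n-1}\|\to0$. One may also keep $x_1$ arbitrary and redefine $Q_1=H$. Then (d) is trivial, (2.3) holds for $n\ge2$, and the proof above applies.

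For arbitrary initial points and inertial parameters, the same argument gives an exact criterion.

**Corollary 2.1.** *Assume (a)–(c) and (2.1), and let $z=P_Sx_0$. Suppose that all iterates of Algorithm 2.1 are defined. Then $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ all converge strongly to $z$ if and only if*

$$\sup_n\|x_n-x_0\|\le\|z-x_0\|\quad\text{and}\quad\alpha_n(x_n-x_{n-1})\to0.\tag{2.4}$$

**Proof.** The point $z$ exists and is unique by Theorem 2.1, applied to the run with $x_1=x_0$ and $\alpha_n=1$. In every run, $\{d_n\}$ is nondecreasing by (2.3), and $y_n-x_n=\alpha_n(x_n-x_{n-1})$. Hence (2.4) is necessary.

Conversely, assume (2.4). Parts 2 and 3 use (d) only through the boundedness of $\{d_n\}$, so they remain valid. Every weak cluster point of $\{x_n\}$ thus lies in $S$ and within distance $\|z-x_0\|$ of $x_0$, so it equals $z$. Therefore $x_n\rightharpoonup z$, and

$$\|x_n-z\|^2=d_n^2-\|z-x_0\|^2+2\langle x_n-z,x_0-z\rangle\le2\langle x_n-z,x_0-z\rangle\to0.$$

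Part 2 now gives $y_n\to z$ and $z_n\to z$. □

## 3. Counterexamples

The examples in this section show that neither (d) nor (e) can be deleted from Theorem 2.1. In both, $C=H$, $F$ is linear and monotone, $L=1$ and $\beta_n=1/4$. Consequently $z_n=x_n-Fy_n/4$ and $r_n=Fz_n/4$. All printed hypotheses of [6] hold. We shall see that $Fy_n\ne0$, and hence $z_n\ne x_n$, for every $n$, so the stopping test of [6] is never met.

**Example 3.1** (Condition (d) fails). Let $H=\mathbb R^2$, $F(s,t)=(s,0)$, $\alpha_n=1$, $x_0=(1,0)$ and $x_1=(1,2)$. Then $S=\{0\}\times\mathbb R$ and $P_Sx_0=(0,0)$. The solution $(0,2)$ lies in $Q_1$. By the induction in Part 1 it lies in every $C_n\cap Q_n$, so all iterates are defined. However,

$$\|x_n-x_0\|\ge\|x_1-x_0\|=2>1=\|P_Sx_0-x_0\|,\quad n\ge1,$$

so $\{x_n\}$ does not converge to $P_Sx_0$.

To check that $Fy_n\neq0$, let $s_n$ and $\sigma_n=2s_n-s_{n-1}$ be the first coordinates of $x_n$ and $y_n$. Suppose that $s_{n-1},s_n,\sigma_n>0$, as is true for $n=1$. The first coordinate of $z_n$ is

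$$\zeta_n=s_n-\frac{\sigma_n}{4}=\frac{s_n}{2}+\frac{s_{n-1}}{4}\in(0,s_n).$$

Thus $C_n=\{(s,t):s\le\zeta_n\}$ does not contain $x_n=P_{Q_n}x_0$, and so $x_{n+1}$ lies on the boundary of $C_n$. It follows that $s_{n+1}=\zeta_n>0$ and $\sigma_{n+1}=s_{n-1}/2>0$, which completes the induction.

**Example 3.2** (Condition (e) fails). Let $H=\mathbb R$, $Fx=x$ and $x_0=x_1=1$. Take $\alpha_1=1$ and $\alpha_n=2^{n-1}-1$ for $n\ge2$. We claim that

$$x_n=\tfrac12+2^{-n},\qquad y_n=2^{1-n},\qquad n\ge1.$$

This is clear for $n=1$. If it holds for $n$, then $z_n=\frac12+2^{-n-1}$ and $C_n=(-\infty,z_n]\subseteq Q_n$. Hence $x_{n+1}=z_n$ and

$$y_{n+1}=\tfrac12+2^{-n-1}-(2^n-1)2^{-n-1}=2^{-n},$$

which proves the claim. Thus $x_n\to\frac12$, although $S=\{0\}$.
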